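# Understanding Incremental Learning without an Eigengap: A Two-Thirds Law for Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In matrix sensing, Gradient Descent (GD) from small initialization is known to pass through the best solution of every rank, provided that the ground truth has distinct singular values and the measurements are sufficiently close to isometric (Jin et al., 2023). This paper asks what happens when the ground truth has $r$ equal singular values. For Gaussian measurements, we show that GD still learns one rank at a time, but it can miss the best solutions however many measurements are taken. The limiting probability of missing the best rank-$s$ solution is at most $(s/r)^{2/3}r^{o(1)}$. For $s\le r^{1/2-\epsilon}$, this order is attained at one of any two consecutive ranks. Hence the expected number of misses vanishes below rank $r^{2/5}$ and diverges above it. The proof reduces the problem to a spin glass on the Grassmannian, in which near-collisions of eigenvalues trap GD.

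## 1 Introduction

Gradient-based training often fits simple models before complex ones. This behavior, called *incremental learning*, is a common explanation for the generalization of over-parameterized models. Its strongest form says that each intermediate model is the best one of its complexity.

Matrix sensing is one of the few non-convex problems in which this strong form has been proved. One observes $y_i=\langle A_i,Z^*\rangle$ for $i\le m$, where $Z^*\succeq0$ is a $d\times d$ matrix of rank $r$, and runs GD on
$$f(U)=\frac1{4m}\sum_{i=1}^m\big(y_i-\langle A_i,UU^\top\rangle\big)^2,\qquad U\in\mathbb R^{d\times\hat r},$$
from $U_0=\alpha\bar U$. The *best rank-$s$ solution* $Z_s^*$ minimizes this loss over positive semi-definite (PSD) matrices of rank at most $s$. Jin et al. (2023) showed that as $\alpha\to0$, the trajectory passes through $Z_1^*,Z_2^*,\dots$ in order. They require a restricted isometry (RIP) constant $\delta\le10^{-12}\kappa^{-4.5}r^{-1}$, where $\kappa$ is the top eigenvalue of $Z^*$ divided by its smallest eigengap.

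This leaves out the best-conditioned ground truth, an orthogonal projection, for which $\kappa=\infty$. Jin et al. present distinct singular values as a simplifying assumption, and there is reason to hope that it can be dropped. Random measurements break the ties, so $Z_s^*$ is still unique, and $\delta\to0$ as $m\to\infty$. The open point is whether *GD breaks the ties in the same way as the loss does*.

### 1.1 Our Contributions

**Definition 1.1.** GD *visits* rank $s$ if $Z_s^*$ is unique and $\inf_t\|U_tU_t^\top-Z_s^*\|\to0$ as $\alpha\to0$. It *misses* rank $s$ if $Z_s^*$ is unique and this infimum stays bounded away from zero as $\alpha\to0$.

**Theorem 1.1** (Informal version of Theorem 4.1). *Let $Z^*$ be a projection of large rank $r$, let the measurements be Gaussian, and let $m\to\infty$. For $2\le S\le r^{1/2-\epsilon}$, the expected number of ranks $s\le S$ that GD misses is*
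$$S^{5/3}\,r^{-2/3+o(1)}.$$
*With high probability, GD visits every rank up to $r^{2/5-\epsilon}$, and all but a vanishing fraction of the ranks up to $r^{1-\epsilon}$.*

Thus no RIP constant, however small, can replace the eigengap in the theorem of Jin et al. Yet for random measurements its conclusion survives for polynomially many ranks. We also show that the rank-$s$ loss typically has no spurious local minimum for $s\le r^{1-\epsilon}$.

The exponents have a simple origin. The ties are broken by a random matrix whose $s$-th eigenvalue spacing is $(r/s)^{1/3}$, measured in units of the nonlinear part of the sampling error. GD can go wrong when that spacing is of order one. By level repulsion this has probability $(s/r)^{2/3}$. The difficulty is that the error is not a small perturbation: it shifts the Hessian by an amount of order $s$, and this shift has to be cancelled up to $O(1)$.

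**Organization.** Section 2 discusses related work and Section 3 gives the setting. Section 4 states the main results and derives them from three key lemmas. Sections 5 and 6 prove the upper and lower bounds. The appendices contain the analysis of the GD trajectory and some Gaussian estimates.

## 2 Related work

**Incremental learning.** Gissin et al. (2020) and Jiang et al. (2022) analyze fully observed matrices. Li et al. (2018) and Stöger and Soltanolkotabi (2021) prove recovery of $Z^*$ with ties allowed, but do not identify intermediate solutions. Recent work treats direction-magnitude parameterizations (Wei et al., 2026) and mirror flows (Berthier and Pillaud-Vivien, 2026). Our greedy chain is a limiting form of the greedy low-rank learning of Li et al. (2021). Beyond rank one, they relate that algorithm to gradient flow under an alignment assumption; we verify the alignment that our model needs. We know of no earlier result on visiting $Z_s^*$ under ties and random measurements.

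**Low-rank landscapes.** Ge et al. (2017) exclude spurious local minima under RIP when the ground truth can be fitted exactly. For smaller ranks, Zhu et al. (2021) treat full observations, and Jin et al. (2023) give local guarantees under an eigengap.

**Random landscapes.** Counting critical points by the Kac–Rice formula follows Fyodorov (2004) and Auffinger et al. (2013). The quantity $\operatorname{tr}D^{-2}$ in Lemma 5.1 governs trivialization at exponential scale in Ben Arous et al. (2024); we need a bound with vanishing relative error. Reading the Kac–Rice formula as a planted model is also an established idea (see Huang, 2024). Our test vector in Appendix B uses the conditioning method of Bolthausen (2014).

## 3 Preliminaries

### 3.1 Notations

Let $\mathbb S^r$ be the space of symmetric matrices, with Frobenius norm $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Set $\det_+A=\det A\cdot1\{A\succ0\}$. A *GOE* on a Euclidean space is a symmetric operator whose entries in an orthonormal basis are independent centered Gaussians, with variance $1$ off the diagonal and $2$ on it.

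Let $\mathrm{Gr}_s\subset\mathbb S^r$ be the manifold of rank-$s$ orthogonal projections. We always write $Q=I-P$, with matching decorations. Tangent vectors at $P$ are the block off-diagonal matrices. For projections $P,P'$ and $S=P'-P$, expanding the square gives
$$S^2=QSQ-PSP,\qquad PSP+QSQ=(I-2P)S^2.\tag{1}$$
This identity is familiar from the study of Fermi gases (Frank et al., 2011).

### 3.2 Assumptions

**Assumption 3.1.** $Z^*$ is the projection onto $\mathbb R^r\subset\mathbb R^d$, with $r\ge6$. The $A_i$ are independent standard Gaussian vectors in $\mathbb S^d$. Independently, $\bar U$ has i.i.d. standard Gaussian entries. The step size $\mu\in(0,1/10]$ is fixed.

Write $\mathcal A^*\mathcal A=\frac1m\sum_iA_i\otimes A_i$ and $M(Z)=\mathcal A^*\mathcal A(Z^*-Z)$. Then GD is
$$U_{t+1}=\big(I+\mu M(U_tU_t^\top)\big)U_t.$$
We write $f_s$ for $f$ with $\hat r=s$.

### 3.3 The greedy chain

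By the central limit theorem, $\sqrt m(\mathcal A^*\mathcal A-I)$ converges in law to a GOE on $\mathbb S^d$. By Skorokhod's theorem we may take the convergence to be almost sure. Let $E$ be the compression of the limit to $\mathbb S^r$, and define
$$H(P)=\langle Q,E(Q)\rangle.$$
Put $N=E(Q)$. The *residual* at $P$ is $QNQ$ restricted to $\operatorname{range}Q$. The gradient flow of $H/2$ on $\mathrm{Gr}_s$ is
$$\dot P=PNQ+QNP.\tag{2}$$

**Definition 3.1.** The *successor* of a critical point $P$ is the limit of (2) started at $P+vv^\top$, where $v$ is the top unit eigenvector of the residual. The *greedy chain* starts at $P_0=0$, and $P_{s+1}$ is the successor of $P_s$.

Almost surely, $H$ is Morse on $\mathrm{Gr}_s$ by Sard's theorem. It has a unique minimizer $P_s^*$, because its increments have nonzero variance (Kim and Pollard, 1990, Lemma 2.6). Lemma A.1 shows that the chain is well defined at the ranks we use. Set
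$$p_{r,s}=\mathbb P(P_s\ne P_s^*).$$

### 3.4 Tools

We use Gaussian concentration and the Sudakov–Fernique, Chevet and matrix Khintchine inequalities (Vershynin, 2018). We also use Prékopa's theorem that marginals of log-concave functions are log-concave, and the following three results.

**Proposition 3.1** (Lovász and Simonovits, 1993; Guédon, 1999). *If $\bar\nu$ is a log-concave probability measure and $\mathcal K$ is a symmetric convex body, then $1-\bar\nu(3\mathcal K)\le(1-\bar\nu(\mathcal K))^2$.*

**Proposition 3.2** (Desrosiers, 2009, Proposition 1). *If $J$ is a GOE and $D=\operatorname{diag}(D_a)$, then*
$$\mathbb E\det(D+J)^2=\mathbb E\prod_a(D_a+iy_1)(D_a+iy_2),$$
*where $(y_1,y_2)$ has density proportional to $(y_1-y_2)^4e^{-(y_1^2+y_2^2)/2}$.*

**Proposition 3.3** (Erdős et al., 2012; Benigni and Lopatto, 2022, Proposition 5.7). *Let $\lambda_1>\dots>\lambda_r$ be the eigenvalues of $\sqrt k\,g$, where $g$ is standard Gaussian in $\mathbb S^r$ and $r/2\le k\le r$. Let $\bar\lambda_i$ be the corresponding semicircle quantiles. For small fixed $\omega>0$, define*
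$$\mathcal K_t=\Big\{\lambda\in\mathbb R^r:\ |\lambda_i-\bar\lambda_i|\le t\,r^\omega\big(r/\min(i,r+1-i)\big)^{1/3}\text{ for all }i\Big\}.$$
*For large $r$, $\mathbb P(\lambda\notin\mathcal K_1)\le r^{-10}$. Moreover, $\mathbb P\big(\lambda_i-\lambda_{i+1}<r^{-\omega}(r/i)^{1/3}\big)=o(1)$ uniformly in $i\le r/2$.*

## 4 Main results

**Theorem 4.1.** *Under Assumption 3.1, fix $d\ge r$, $1\le s\le r/4$ and $\hat r\ge s$. As $m\to\infty$,*
$$\mathbb P(\text{GD misses rank }s)\to p_{r,s},\qquad\mathbb P(\text{GD visits rank }s)\to1-p_{r,s}.$$
*For every $\epsilon>0$ and $r\ge r_0(\epsilon)$,*
$$p_{r,s}\le r^{\epsilon}(s/r)^{2/3}\quad\text{for }s\le r/4,\tag{3}$$
$$p_{r,s}+p_{r,s+1}\ge r^{-\epsilon}(s/r)^{2/3}\quad\text{for }s\le r^{1/2-\epsilon}.\tag{4}$$

The limit $p_{r,s}$ does not depend on the dimension, the width or the step size. In the under-parameterized regime, a miss is permanent.

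**Theorem 4.2** (The under-parameterized regime). *In the same setting, let $\hat r=s$. With probability tending to $p_{r,s}$, GD converges to a spurious local minimum for all small $\alpha$. For $r\ge r_0(\epsilon)$, the limiting probability that $f_s$ has any spurious local minimum is at most $r^\epsilon(s/r)^{2/3}$.*

### 4.1 Key lemmas

The first lemma replaces GD by the greedy chain. It is proved in Appendix A.

**Lemma 4.1.** *In the setting of Theorem 4.1, the following hold almost surely for all large $m$.*

1. *The local minima of $f_s$, up to rotation, correspond bijectively to those of $H$ on $\mathrm{Gr}_s$. The solution $Z_s^*$ is unique and corresponds to $P_s^*$.*
2. *GD visits rank $s$ if $P_s=P_s^*$, and misses it otherwise.*
3. *If $\hat r=s$ and $\alpha$ is small, GD converges to the local minimum corresponding to $P_s$.*

Let $\mathcal N_s$ be the number of local minima of $H$ on $\mathrm{Gr}_s$.

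**Lemma 4.2.** *For $r\ge r_0(\epsilon)$ and $s\le r^{1-\epsilon}$, we have $\mathbb E\mathcal N_s\le1+r^\epsilon(s/r)^{2/3}$.*

**Lemma 4.3.** *For $r\ge r_0(\epsilon)$ and $s\le r^{1/2-\epsilon}$, the successor of $P_s^*$ differs from $P_{s+1}^*$ with probability at least $r^{-\epsilon}(s/r)^{2/3}$.*

### 4.2 Proof of the main theorems

The limits follow from Lemma 4.1. Since $P_s$ is a local minimum (Lemma A.1),
$$p_{r,s}\le\mathbb P(\mathcal N_s>1)\le\mathbb E\mathcal N_s-1.$$
Lemma 4.2 now gives (3) and the bound in Theorem 4.2; both are trivial when $s>r^{1-\epsilon}$. On the event of Lemma 4.3, either $P_s\ne P_s^*$ or $P_{s+1}\ne P_{s+1}^*$. This gives (4). Theorem 1.1 follows by summing over $s$ and applying Markov's inequality. $\square$

## 5 Proof of Lemma 4.2

Put $k=r-s$ and $\Delta=(r/s)^{1/3}$. Fix $\omega>0$, sufficiently small in terms of $\epsilon$. We write $X\lesssim Y$ if $X\le r^{C\omega}Y$ for an absolute constant $C$ and all large $r$.

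### 5.1 The Kac–Rice formula

Let $P$ project onto the first $s$ coordinates. The Gaussian vector $N=E(Q)$ has covariance $kI+Q\otimes Q$. So we may write $N=\sqrt k\,g-\xi Q$, with $g$ standard Gaussian and $\xi\sim\mathcal N(0,1)$ independent of $g$. The compression $E^\circ$ of $E$ to the hyperplane $Q^\perp\subset\mathbb S^r$ is an independent GOE. For any projection $P'$ and $S=P'-P$,
$$H(P')-H(P)=-2\langle N,S\rangle+\langle S,E(S)\rangle.\tag{5}$$

Thus $P$ is critical exactly when $g$ is block diagonal. Diagonalize both blocks, so that $\sqrt k\,g=\operatorname{diag}(\lambda)$ with $\lambda$ in the cone
$$\mathcal C=\{\lambda_1>\dots>\lambda_s,\ \ \lambda_{s+1}>\dots>\lambda_r\}.$$
By (1) and (5), half the Hessian at $P$ is $D+\xi I+J$. Here $D=\operatorname{diag}(\lambda_i-\lambda_j)_{i\le s<j}$, and $J$ is the compression of $E^\circ$ to the tangent space.

For any rotation-invariant $\chi(E,P)\ge0$, the Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) gives
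$$\mathbb E\sum_{\text{local minima}}\chi=\int_{\mathcal C}\mathbb E\big[{\det}_+(D+\xi I+J)\,\chi\big]\,V(\lambda)\,d\lambda,\tag{6}$$
$$V(\lambda)=C_{r,s}\,e^{-|\lambda|^2/2k}\prod_{i<j\le s}(\lambda_i-\lambda_j)\prod_{s<i<j}(\lambda_i-\lambda_j).$$
Define $\Psi(D)=\mathbb E\det_+(D+\xi I+J)$ and the measures
$$\nu=\Psi(D)\,V\,d\lambda,\qquad\nu_0={\det}_+(D)\,V\,d\lambda.$$

The total mass of $\nu$ is $\mathbb E\mathcal N_s$. Applying Kac–Rice to the linear function $-2\sqrt k\langle g,P\rangle$ yields $\nu_0$, with the same constant $C_{r,s}$. That function has exactly one local minimum, so $\nu_0$ is the eigenvalue law in Proposition 3.3. Since $\det_+$ is log-concave, Prékopa's theorem shows that both measures are log-concave.

### 5.2 The determinant

**Lemma 5.1.** *Let $D\succ0$ be diagonal, $\Sigma=\operatorname{tr}D^{-1}$ and $\eta=\operatorname{tr}D^{-2}$. Then $\Psi(D)\ge\det D$. If $\eta\le1/2$, then $\Psi(D)\le(1+C\eta)\det D$. In that case, the measure*
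$$\frac{\det_+(D+\xi I+J)}{\det D}\,d\mathbb P$$
*is within total variation $C\sqrt\eta$ of the law under which $\xi\sim\mathcal N(\Sigma,1)$ and $E^\circ$ is an independent GOE.*

*Proof.* Let $G$ be a centered Gaussian field with covariance $e^{-|x-y|^2/2}$. Its Hessian at a point has the law of $\xi I+J$ and is independent of its gradient there. By Kac–Rice, $\frac12x^\top Dx+G(x)$ has $\Psi(D)/\det D$ local minima on average. This function is coercive, so it has at least one. This proves the lower bound.

Next fix $\xi$ and apply Proposition 3.2 to $D+\xi I$. Shift both contours by $i(\xi-z)$, with $z$ real. We use $|1+w|\le e^{\operatorname{Re}w+|w|^2/2}$ and the fact that $y_1^2+y_2^2\sim\chi_6^2$. This gives
$$\frac{\mathbb E_J\det(D+\xi I+J)^2}{(\det D)^2}\le(1-\eta)^{-3}\exp\big((\xi-z)^2+2z\Sigma+\eta z^2\big).$$
For $z=(\xi-\Sigma)/(1+\eta)$, the exponent equals $\xi^2-(\xi-\Sigma)^2/(1+\eta)$.

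Let $\Lambda$ be the density of the weighted measure with respect to the product law in which $\xi\sim\mathcal N(\Sigma,1+\eta)$. Under that law, the last bound says $\mathbb E\Lambda^2\le(1+\eta)(1-\eta)^{-3}$. Also $\mathbb E\Lambda=\Psi(D)/\det D\ge1$. Hence $\mathbb E\Lambda\le1+C\eta$ and $\mathbb E(\Lambda-1)^2\le C\eta$. Changing the variance from $1+\eta$ to $1$ costs $O(\eta)$ in total variation. $\square$

### 5.3 Counting the minima

The semicircle quantiles satisfy $\bar\lambda_i-\bar\lambda_j\ge c(j-i)(r/j)^{1/3}$ for $i<j$. Since $j/i\le j-i+1$, every $\lambda\in\mathcal K_3$ satisfies
$$\lambda_i-\lambda_j\ge c'(j-i)(r/j)^{1/3}\quad\text{if }i\le s+1\text{ and }j-i\ge r^{2\omega}.\tag{7}$$
Splitting the sum at $j=2s$ gives
$$\sum_{i\le s<j}\big((j-i)(r/j)^{1/3}\big)^{-p}\lesssim\begin{cases}s,&p=1,\\ s/\sqrt r,&p=3/2,\\ \Delta^{-2},&p=2.\end{cases}\tag{8}$$
Let $\gamma=\lambda_s-\lambda_{s+1}$, the smallest entry of $D$. On $\mathcal C\cap\mathcal K_3\cap\{\gamma>0\}$, (7) and (8) imply
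$$\eta\le\beta\,\min(\gamma,\Delta)^{-2},\qquad\text{where }\beta=r^{C\omega}.\tag{9}$$

**Inside the box.** Let $\psi$ and $\psi_0$ be the densities of $\gamma$ under $\nu|_{\mathcal K_3}$ and $\nu_0|_{\mathcal K_3}$. By Prékopa, $\psi$ is log-concave on $\mathbb R$, and $\psi_0(\gamma)=\gamma h(\gamma)$ with $h$ log-concave on $(0,\infty)$. Lemma 5.1 and (9) give
$$\psi_0\le\psi\le\big(1+C\beta\min(\gamma,\Delta)^{-2}\big)\psi_0\le2\psi_0\quad\text{for }\gamma\ge\beta.\tag{10}$$

Put $\Delta'=r^{-\omega}\Delta$. We claim that
$$h(x)\le2h(y)\quad\text{for }0<x<y\le\Delta'/10.\tag{11}$$
Otherwise, log-concavity gives $h(u+y)\le h(u)/2$ for all $u\ge y$. The $\psi_0$-mass of $[ly,(l+1)y]$ is then at most $l2^{1-l}$, so the mass beyond $\Delta'$ is less than $1/2$. This contradicts Proposition 3.3.

Integrating (11) over $y\in[\Delta'/20,\Delta'/10]$ shows that $h\le C/\Delta'^2$ on $(0,\Delta'/20]$. With (10), this yields
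$$\int_\beta^\infty(\psi-\psi_0)\lesssim\Delta^{-2}.$$
By (10) and (11), we also have $\psi(8\beta)\ge4\psi_0(\beta)\ge2\psi(\beta)$. Log-concavity then forces exponential decay to the left of $\beta$:
$$\int_{-\infty}^\beta\psi\le C\beta\,\psi(\beta)\lesssim\Delta^{-2}.$$
Therefore $\nu(\mathcal K_3)-1\lesssim\Delta^{-2}$.

**Outside the box.** Let $a=\nu(\mathcal K_1)/\nu(\mathcal C)$. Proposition 3.1, centered at $\bar\lambda$, gives $\nu(\mathcal K_3)/\nu(\mathcal K_1)\ge2-a$. Since $\nu(\mathcal K_1)\ge\nu_0(\mathcal K_1)\ge1-r^{-10}$, we get $1-a\lesssim\Delta^{-2}$. Hence
$$\mathbb E\mathcal N_s-1=\nu(\mathcal K_1)/a-1\lesssim\Delta^{-2}.\tag{12}$$
This proves Lemma 4.2. $\square$

## 6 Proof of Lemma 4.3

Now $s\le r^{1/2-\epsilon}$. Any nonnegative quantity that is $\lesssim\Delta^{-1}$, $\lesssim s/\sqrt r$ or $\lesssim s\Delta^{-3}=s^2/r$ is therefore $o(1)$.

### 6.1 Creating a near-collision

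Call a decreasing vector $\lambda\in\mathcal K_3$ *isolated* if both $\lambda_s-\lambda_{s+1}$ and $\lambda_{s+2}-\lambda_{s+3}$ are at least $r^{-\omega}\Delta$. Call it *resonant* if, in addition, $\lambda_{s+1}-\lambda_{s+2}\le1$.

Let $\mathbb P_\lambda$ be the law of $E$ under which $E(Q)=\operatorname{diag}(\lambda)-\xi Q$, with $\xi\sim\mathcal N(\Sigma,1)$, and $E^\circ$ is an independent GOE. For isolated $\lambda$, we have $\eta\lesssim\Delta^{-2}$ by (9). So for $0\le\chi\le1$, Lemma 5.1 turns the integrand of (6) into $(\mathbb E_\lambda\chi+o(1))\,d\nu_0$, uniformly in $\lambda$.

**Lemma 6.1.** *There is a set of resonant $\lambda$, of $\nu_0$-measure at least $\frac12r^{-4\omega}\Delta^{-2}$, on which $\mathbb P_\lambda(P=P_s^*)=1-o(1)$ uniformly.*

*Proof.* By (6) and (12), the integral of $\mathbb P_\lambda(P\ne P_s^*)$ against $\nu_0$ over isolated $\lambda$ is $o(1)$. By Proposition 3.3 and Markov's inequality, this probability is uniformly $o(1)$ on a set $\mathcal G\subset\mathcal K_1$ of isolated vectors with $\nu_0(\mathcal G)\ge1/2$.

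Map $\lambda$ to $\lambda'$ by fixing the midpoint of $\lambda_{s+1},\lambda_{s+2}$ and multiplying their difference by $\theta=r^{-2\omega}/\Delta$. The image of $\mathcal G$ consists of resonant vectors. The Jacobian is $\theta$, and the factor $\lambda_{s+1}-\lambda_{s+2}$ in the density of $\nu_0$ is multiplied by $\theta$. The Gaussian factor increases, as does each product $(\lambda_j-\lambda_{s+1})(\lambda_j-\lambda_{s+2})$. So the image has measure at least $\theta^2/2$.

By (5), the event that $P$ is a global minimizer is convex in $(\lambda,\xi,E^\circ)$. With the mean of $\xi$ held fixed, its probability is therefore log-concave in $\lambda\in\mathbb R^r$. This probability is also symmetric in $\lambda_{s+1}$ and $\lambda_{s+2}$, so it does not decrease from $\lambda$ to $\lambda'$. Finally, $|\Sigma(\lambda')-\Sigma(\lambda)|\lesssim\Delta\cdot\Delta^{-2}$, so updating the mean costs $o(1)$. $\square$

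### 6.2 The landscape at a near-collision

Fix a resonant $\lambda$, and put $v=e_{s+1}$ and $v'=e_{s+2}$. Call all other indices *outer*. Let $W=\operatorname{diag}(w_i)$, where $w_i=|\lambda_i-\lambda_{s+1}|$ for outer $i$ and $w_{s+1}=w_{s+2}=0$.

Throughout, $R=P'-P$ with $P'\in\mathrm{Gr}_{s+1}$. By (1), (5) and $\operatorname{tr}R=1$,
$$H(P')-H(P)=\xi-2\lambda_{s+1}+q(R),$$
where
$$q(R)=2\operatorname{tr}(WR^2)+2(\lambda_{s+1}-\lambda_{s+2})(R^2)_{s+2,s+2}+\xi\|R\|^2+\langle R,E(R)\rangle.$$
This is a quadratic form on $\mathbb S^r$, and we write $q(A,B)$ for its bilinear form. Set
$$\operatorname{out}(R)=\sum_{i\text{ outer}}(R^2)_{ii},\qquad\|A\|_W^2=2\operatorname{tr}(WA^2)+\sigma\|A\|^2,$$
where $\sigma$ is chosen in the next lemma. That lemma is proved in Appendix B.

**Lemma 6.2.** *There are an absolute constant $C_0$ and numbers $r^\omega\le\sigma\lesssim s$ and $\delta_0\lesssim\Delta^{-1}$ with the following property. For every fixed $K$, all large $r$ and every resonant $\lambda$, with $\mathbb P_\lambda$-probability at least $1/2$:*

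- *(a) $|q(A,B)-2\operatorname{tr}(WAB)|\le\frac14\|A\|_W\|B\|_W$ for all $A,B$ of rank at most $2s+2$;*
- *(b) $q(R)\ge6K\operatorname{out}(R)-C_0$ whenever $\|R\|\le2$;*
- *(c) each of $vv^\top$ and $v'v'^\top$ is within distance $\delta_0$ of some $R$ with $q(R)\le C_0$.*

Take $K=8C_0+10$ and define the operator $\mathcal B$ by
$$\langle A,\mathcal B(A)\rangle=4A_{s+1,s+2}^2-(A_{s+2,s+2}-A_{rr})^2.$$
We have $\mathcal B(Q)=0$, and $\mathcal B$ has bounded Hilbert–Schmidt norm. Adding $K\mathcal B$ is thus a bounded shift of the Gaussian $E^\circ$. By Cauchy–Schwarz applied to the likelihood ratio, with probability at least an absolute constant $c>0$, the operator $E-K\mathcal B$ satisfies (a)–(c). We work on this event.

Let $F(P')=q(R)$, computed with $E$. Let $P^0=P+vv^\top$ and $\rho=\|P'-P^0\|$, and suppose $\rho\le1$. Write $x=R_{s+2,s+2}$ and $y=R_{s+1,s+2}$. By (1),
$$\rho^2=2\sum_{j>s+1}R_{jj}\le2x+2\operatorname{out}(R),\qquad x\le x^2+y^2+\operatorname{out}(R).$$
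Both $x$ and $R_{rr}$ lie in $[0,\rho^2/2]$. Hence $\rho^2\le4y^2+6\operatorname{out}(R)$ and $(x-R_{rr})^2\le\rho^2/4$. By (b),
$$F(P')\ge\tfrac34K\rho^2-C_0\quad\text{for }\rho\le1.\tag{13}$$

By (c), some point near $P+v'v'^\top$ has $F\le C_0-K+o(1)<-C_0$. So $P_{s+1}^*$ lies outside the ball $\{\rho\le1\}$.

### 6.3 The trapping phase

We show that the flow from $P^0$ stays in this ball. This does not follow from (13) alone, since $F(P^0)$ is about $\Sigma$, which can be far above the barrier.

Let $\tilde P$ minimize $F+\rho^2/\delta_0^2$ over the ball. By (c), the minimum is at most $C_0+2$. Put $C_1^2=2C_0+2$. Then (13) gives
$$F(\tilde P)\le C_0+2,\qquad\|\tilde P-P^0\|\le C_1\delta_0,\qquad\|\operatorname{grad}F(\tilde P)\|\le2C_1/\delta_0.$$
Since $\sigma\to\infty$, property (a) implies that for matrices of rank at most $2s+2$,
$$|q(A,B)|\le2\|A\|_W\|B\|_W,\qquad q(A)\ge\tfrac12\|A\|_W^2-\sigma\|A\|^2.\tag{14}$$
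In particular, $\tilde R=\tilde P-P$ satisfies $\|\tilde R\|_W^2\le10\sigma$.

Consider $P'$ with $S=P'-\tilde P$ of norm at most $C_1\delta_0$, and put $e=F(P')-F(\tilde P)$. By (1), the normal components of $S$ at $\tilde P$ and at $P'$ are
$$\tilde Y=(I-2\tilde P)S^2,\qquad Y=(2P'-I)S^2.$$
Both have square $S^4$, so their $W$-norms are at most $\|S\|\|S\|_W$. Their sum is $2S^3$.

Write $\ell=\langle\operatorname{grad}F(\tilde P),S\rangle=2q(\tilde R,S-\tilde Y)$, so that $|\ell|\le2C_1^2$. Expanding $q$ gives the exact identities
$$e=q(S)+\ell+2q(\tilde R,\tilde Y),$$
$$\langle\operatorname{grad}F(P'),S\rangle=2e-\ell-2q(S,Y)-4q(\tilde R,S^3).$$

Suppose $e\ge2C_1^2+1$. The first identity and (14) give $\|S\|_W^2\le4e+C(1+\sigma\delta_0^2)$. The last two terms of the second identity are then bounded in absolute value by
$$C\delta_0\|S\|_W^2+C\sigma\delta_0^3=o(e),$$
because $\sigma\delta_0^3\lesssim s^2/r$. Hence $\langle\operatorname{grad}F(P'),S\rangle\ge1$.

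So along the flow from $P^0$, the squared distance to $\tilde P$ decreases at a uniform rate as long as $e\ge2C_1^2+1$. The flow must therefore reach $F\le5C_0+7$ while still within $2C_1\delta_0$ of $P^0$. By (13) and the choice of $K$, it can never reach the sphere $\rho=1$ afterwards.

***Concluding the proof of Lemma 4.3.*** For every resonant $\lambda$, the successor of $P$ differs from $P_{s+1}^*$ with $\mathbb P_\lambda$-probability at least $c$. Apply (6) to the indicator that this happens and that $P=P_s^*$. Restrict the integral to the set in Lemma 6.1. The result is at least $(c-o(1))r^{-4\omega}\Delta^{-2}/2$. $\square$

## 7 Conclusion

With equal singular values, GD and the loss usually break ties in the same way. They disagree at a rate $(s/r)^{2/3}$ that additional measurements do not reduce. The eigengap is therefore needed for exact optimality of incremental learning, although most ranks are learned optimally without it.

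Three questions remain open. Our limit $m\to\infty$ is taken at fixed $d$ and $r$, and comes without a rate. Beyond rank $r^{2/5}$, we prove that the expected number of misses diverges, but not that a miss occurs with high probability. Finally, our lower bound stops at rank $r^{1/2-\epsilon}$.

## A Proof of Lemma 4.1

Put $n=\min(s+1,\hat r)$, so that $2n+1\le r$. We first show that the greedy chain is non-degenerate, and then that GD follows it.

### A.1 Non-degeneracy of the chain

We must also track the directions that have not yet been learned. Along (2), transport vectors in $\operatorname{range}Q$ by
$$\dot y=\big((1+\mu)^{-1}QNQ+\dot Q\big)y.\tag{15}$$
This defines the *slow flow* on pairs $(P,\mathcal F)$, where $P\in\mathrm{Gr}_j$ and $\mathcal F$ is a flag
$$\operatorname{range}P\subset\mathcal F_{j+1}\subset\dots\subset\mathcal F_n\subset\mathbb R^r,\qquad\dim\mathcal F_i=i.$$
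For a critical point $P\in\mathrm{Gr}_j$, let $\mathcal F_i(P)$ be spanned by $\operatorname{range}P$ and the top $i-j$ eigenvectors of the residual. Write $v_j$ for the top residual eigenvector at $P_{j-1}$.

**Lemma A.1.** *Almost surely, for every $1\le j\le n$, the point $P_j$ is a local minimum whose residual has simple spectrum. The slow flow from $(P_{j-1}+v_jv_j^\top,\mathcal F(P_{j-1}))$ converges to $(P_j,\mathcal F(P_j))$, which is a hyperbolic sink.*

*Proof.* The residual $E(I)$ at $P_0$ has simple spectrum almost surely. Fix $j$ and put $k=r-j\ge2$. For $B\in\mathbb S^r$, define a symmetric operator $E_B$ by
$$\langle X,E_B(X)\rangle=2\operatorname{tr}(X)\langle B,X\rangle-2k\langle B,X^2\rangle.$$
Adding $E_B$ to $E$ leaves $H|_{\mathrm{Gr}_j}$ unchanged. Modulo multiples of $I$, for $P\in\mathrm{Gr}_j$ and $P_-\in\mathrm{Gr}_{j-1}$,
$$E_B(Q)=k(PBP-QBQ),\qquad E_B(Q_-)=B+k(P_-BP_--Q_-BQ_-).\tag{16}$$

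Let $\mathcal I$ be the set of triples $(E,P_-,\pm v)$ such that $P_-$ is critical and $v$ is any unit eigenvector of its residual. This is a vector bundle over the pairs $(P_-,\pm v)$, of the same dimension as the space of operators $E$. Its projection to $E$ maps null sets to null sets. It therefore suffices to discard null sets of $\mathcal I$.

*The limit point.* By (16), adding a suitable $E_B$ puts any $E$ in the fiber over any given pair. Hence the map $(E,P_-,\pm v)\mapsto(H|_{\mathrm{Gr}_j},\,P_-+vv^\top)$ is a submersion. For a Morse function, almost every starting point $P(0)$ flows to a local minimum $P(\infty)$. Since there are finitely many minima, almost every starting point also makes $Q(\infty)$ injective on $\operatorname{range}Q(0)$. So both properties hold almost everywhere on $\mathcal I$.

*The limit flag.* Fix such a triple, and let $B$ vary over symmetric matrices supported on $\operatorname{range}Q(0)$. The triple stays in $\mathcal I$, and the path $P(t)$ is unchanged. Up to scalars, the residual at $P_-$ changes by $-(k-1)B$, and the residual at $P(t)$ changes by $-kQ(t)BQ(t)$.

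Let $\Omega$ be the set of $B$ for which two matrices have simple spectrum: the residual at $P_-$ restricted to $\operatorname{range}Q(0)$, and the residual at $P(\infty)$. Up to scalars, both are invertible affine functions of $B$. So the complement of $\Omega$ has codimension two, and $\Omega$ is connected.

Fix $1\le l\le n-j$. Start (15) at the top $l$ eigenvectors $y_1,\dots,y_l$ of the first matrix. In a parallel orthonormal frame, and after dropping scalars, (15) reads $\dot y=A_B(t)y$. Here $A_B(t)$ is symmetric, affine in $B$, and converges exponentially. Let $\kappa_B$ be the sum of the top $l$ eigenvalues of $A_B(\infty)$. By Duhamel's formula, the limit
$$\Theta(B)=\lim_{t\to\infty}e^{-\kappa_Bt}\,y_1(t)\wedge\dots\wedge y_l(t)$$
exists, uniformly on a complex neighborhood of each $B\in\Omega$. It is a multiple of the wedge of the top $l$ eigenvectors of $A_B(\infty)$. Thus $|\Theta|^2$ is real-analytic on $\Omega$, and the subspace converges as claimed wherever $\Theta\ne0$.

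It remains to find one $B$ with $\Theta(B)\neq0$. The union over $t\in[0,\infty]$ of $\operatorname{range}P(t)$ has dimension at most $j+1$, and $l+j+1\le k$. So a generic $l$-dimensional subspace $b\subset\operatorname{range}Q(0)$ meets this union only at $0$.

Take $B\in\Omega$ within distance $1$ of $-\tau\Pi_b$, where $\Pi_b$ projects onto $b$ and $\tau$ is large. Then $A_B(t)$ is a constant multiple of $\tau Q(t)\Pi_bQ(t)$, plus $O(1)$. The leading term has $l$ positive eigenvalues of order $\tau$, uniformly in $t$, and its range $Q(t)b$ moves at bounded speed. The transported subspace therefore stays within angle $O(1/\tau)$ of $Q(t)b$. The top component of the rescaled wedge then has an integrable logarithmic derivative, so $\Theta(B)\ne0$. Fubini's theorem gives the convergence almost everywhere on $\mathcal I$.

Finally, the linearization at the limit is block triangular. Its diagonal blocks are stable, because the minimum is non-degenerate and the residual spectrum is simple. $\square$

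### A.2 The local minima of $f_s$

Critical points of $f_s$ stay bounded as $m\to\infty$, since they satisfy $\langle M(Z),Z\rangle=0$. Local minima therefore accumulate only at second-order critical points of $\|Z^*-UU^\top\|^2$. These are exactly the points with $UU^\top\in\mathrm{Gr}_s$.

Among rank-$s$ matrices, $\mathrm{Gr}_s$ is a non-degenerate manifold of minimizers of $\|Z^*-Z\|^2$. Minimize the loss over the normal coordinates, using the implicit function theorem. This leaves a constant plus $\frac14m^{-1/2}(H+o(1))$, with the error measured in $C^2(\mathrm{Gr}_s)$. Since $H$ is Morse with a unique minimizer, part 1 follows.

### A.3 The trajectory of GD

For large $m$, the ball $\|U\|_{\rm op}^2\le2$ is invariant, because on this ball
$$\|U_{t+1}\|_{\rm op}\le\|U_t-\mu U_tU_t^\top U_t\|_{\rm op}+\mu(1+o(1))\|U_t\|_{\rm op}\le\sqrt2.$$
The Hessian of $f$ has norm at most $7$ there. So the loss is non-increasing along GD, and $I+\mu M\succ0$.

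**Coordinates.** We use the classical construction of complete quadrics (Vainsencher, 1982; De Concini and Procesi, 1983). Blow up $\mathbb S^d$ successively along the matrices of rank $0,1,\dots,n-1$. The result is a smooth manifold $\mathcal X$ with a projection $\pi:\mathcal X\to\mathbb S^d$, which is bijective over matrices of rank at least $n$. The action $Z\mapsto gZg^\top$ of $GL_d$ lifts smoothly to $\mathcal X$. GD therefore lifts to the smooth map
$$\Phi(x)=\big(I+\mu M(\pi x)\big)\cdot x.$$

Charts come from Gaussian elimination. For $j<n$, write
$$Z=L\operatorname{diag}(A,\theta_{j+1},\dots,\theta_n,A')L^\top,$$
where $A\succ0$ is $j\times j$ and $L$ is block unit lower triangular. The coordinates are $L$, $A$ and
$$\theta_{j+1},\quad\theta_{j+2}/\theta_{j+1},\ \dots,\ \theta_n/\theta_{n-1},\quad A'/\theta_n.\tag{17}$$
The zero set of each item in (17) is invariant. Their common zero set $\mathcal Y_j$ consists of pairs $(Z,\mathcal F)$, where $Z\succeq0$ has rank $j$ and $\mathcal F$ is a flag in $\mathbb R^d$ containing its range. Let $\mathcal Y_n$ be the set of PSD matrices of rank $n$.

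**The slow phases.** When $\mathcal A^*\mathcal A=I$, the pairs $(P,\mathcal F)$ of Section A.1 form a compact manifold of fixed points in $\mathcal Y_j$. The normal multipliers are $1-2\mu$ for changes of $Z$ on its range, and $1-\mu$ or $(1+\mu)^{-1}$ for tilts out of $\mathbb R^r$.

A compact normally attracting manifold persists under small smooth perturbations, together with its stable foliation (Hirsch et al., 1977). At these fixed points, the compression of $I+\mu M$ to $\mathbb R^r$ is
$$\Big(I+\mu m^{-1/2}N\big(P+(1+\mu)^{-1}Q\big)+o(m^{-1/2})\Big)(I+\mu Q),$$
and $I+\mu Q$ fixes $(P,\mathcal F)$. So on the perturbed manifold, $\Phi$ is an Euler step of length $\mu m^{-1/2}$ for the slow flow, up to $o(m^{-1/2})$ in $C^1$.

By Lemma A.1, $\Phi|_{\mathcal Y_j}$ has a hyperbolic sink $x_j$ that tends to $(P_j,\mathcal F(P_j))$. For $j\ge1$ and large $m$, this sink attracts a fixed neighborhood in $\mathcal Y_j$ of $(P_{j-1}+v_jv_j^\top,\mathcal F(P_{j-1}))$. Write $Z_j=\pi x_j$. Since $I+\mu M(Z_j)\succ0$ fixes $Z_j\succeq0$ by congruence, we have $M(Z_j)Z_j=0$. Thus $Z_j$ is the local minimum corresponding to $P_j$.

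**The escape phases.** Let $j<n$. Let $a_{j+1}\ge\dots\ge a_d>0$ be the eigenvalues of $I+\mu M(Z_j)$ on $\ker Z_j$. Since $x_j$ is a sink in $\mathcal Y_j$, its flag consists of the leading eigenspaces, and $a_{j+1}>\dots>a_{n+1}$. Also $a_{j+1}\to1+\mu$.

The multipliers in the directions (17) are $a_{j+1}^2$, the ratios $(a_{i+1}/a_i)^2$ for $j<i<n$, and $a_ia_{i'}/a_n^2$ for $i,i'>n$. So $x_j$ is hyperbolic in $\mathcal X$, with exactly one unstable direction. Its local stable manifold is $\{\theta_{j+1}=0\}$.

The unstable multiplier stays separated from the others as $m\to\infty$. Hence compact pieces of the unstable curve converge to the strong unstable curve of the limiting map. The positive branch of the latter is
$$\big(P_j+\tau v_{j+1}v_{j+1}^\top,\ \mathcal F(P_j)\big),\qquad0<\tau<1,$$
with dynamics $\tau\mapsto(1+\mu(1-\tau))^2\tau$. A fundamental segment thus enters the attracted neighborhood of the next slow phase within a bounded number of steps. The positive unstable branch lies in $\mathcal Y_{j+1}$, so for large $m$ it connects $x_j$ to $x_{j+1}$.

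***Concluding the proof of Lemma 4.1.*** Fix a large $m$. In the eigenbasis of $M(0)$, the first $n$ leading principal minors of $\bar U\bar U^\top$ are nonzero almost surely. As $\alpha\to0$, the lifted initial point therefore converges to a point with $\theta_1=0$ in the chart of $x_0$. On that set, $\Phi$ is a linear contraction to $x_0$.

Each actual iterate has rank at least $n$. It is therefore not on the local stable manifold of any $x_j$ with $j<n$. An orbit that passes close to such a saddle leaves close to its positive unstable branch. By induction, as $\alpha\to0$, the trajectory follows the connections $x_0\to x_1\to\dots\to x_n$. In particular, it approaches $Z_s$.

If $\hat r=s$, the orbit lies in $\mathcal Y_s$ and converges to the sink $Z_s$. This proves part 3. If $\hat r>s$, the orbit goes on to approach $Z_{s+1}$. The loss there is $(r-s-1)/4+o(1)$, while the loss at $Z_s^*$ is $(r-s)/4+o(1)$. All later iterates therefore stay away from $Z_s^*$.

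Finally, $Z_s^*$ is a rank-$s$ fixed point of GD, and the only fixed points on the closed connecting curves are $Z_0,\dots,Z_n$. If $Z_s\ne Z_s^*$, these curves have positive distance from $Z_s^*$. This proves part 2. $\square$

## B Proof of Lemma 6.2

Let $\mathcal T$ be the set of pairs $i\le s+1<j$ other than $(s+1,s+2)$. Let $T\subset\mathbb S^r$ be the space of symmetric matrices supported on these pairs. On $T$, put
$$D'=\operatorname{diag}(w_i+w_j),\qquad\Sigma'=\operatorname{tr}D'^{-1},\qquad\eta'=\operatorname{tr}D'^{-2}.$$
Every outer $w_i$ is at least $r^{-\omega}\Delta$. With (7) and (8), this gives
$$\sum_{\rm outer}\frac1{w_i}=O(1),\qquad\Sigma'=\Sigma+O(1)\lesssim s,\qquad\operatorname{tr}D'^{-3/2}=o(1),\qquad\eta'\lesssim\Delta^{-2}.\tag{18}$$
Take $\sigma=r^\omega(s+\Sigma')$ and $\delta_0=r^\omega\sqrt{\eta'}$.

Extend $E^\circ$ to a GOE $\tilde E$ on $\mathbb S^r$. With $L=N-\tilde E(Q)$,
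$$E-\tilde E=\frac{L\otimes Q+Q\otimes L}{k}-\frac{\langle L,Q\rangle}{k^2}\,Q\otimes Q,\tag{19}$$
and $\|L\|_{\rm op}=O(r)$ with probability $1-o(1)$. We compare $q$ with
$$q_0(A)=2\operatorname{tr}(WA^2)+\Sigma'\|A\|^2+\langle A,\tilde E(A)\rangle.$$
Each of the finitely many events below has probability at least $0.99$, for suitable absolute constants.

### B.1 A uniform bound

Let $\mathcal U=\{A:\operatorname{rank}A\le2s+2,\ \|A\|_W\le1\}$ and $\Omega=2W+\sigma I$. Order the indices so that $\Omega_{ii}$ increases. Let $g$ be standard Gaussian in $\mathbb S^r$, and let $g_{\rm low}$ be its lower triangle with the diagonal halved.

By (18), the entry variances of $\Omega^{-1/2}g_{\rm low}$ have bounded row and column sums. By matrix Khintchine, its expected operator norm is $O(\sqrt{\log r})$. Since $\langle g,A\rangle=2\langle\Omega^{-1/2}g_{\rm low},\Omega^{1/2}A\rangle$,
$$\mathbb E\sup_{\mathcal U}\langle g,A\rangle\le C\sqrt{s\log r}.\tag{20}$$

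The set $\mathcal U$ has Frobenius radius at most $\sigma^{-1/2}$. Chevet's inequality gives $\mathbb E\sup_{\mathcal U\times\mathcal U}\langle A,\tilde E(B)\rangle=o(1)$. The operator (19) contributes at most $C\|A\|_*\|B\|_*\le Cs/\sigma=o(1)$. Also $\xi$ and $\Sigma'$ are $o(\sigma)$. This proves (a), for both $q$ and $q_0$.

Now suppose that $\|R\|\le2$ and $\min(q(R),q_0(R))\le\sigma$. Then $\|R\|_W^2\le10\sigma$ by (a), so (20) gives $|\langle\tilde E(Q),R\rangle|/k\lesssim s/\sqrt r$. The matrices $N$ and $Q$ are diagonal, and $\sum_i|R_{ii}|=\|R\|^2\le4$ by (1). Substituting into (19), and using $|\xi-\Sigma'|=O(1)$, we obtain
$$|q(R)-q_0(R)|\le C.$$
Since $\sigma\ge24K$ for large $r$, it suffices to prove (b) and (c) for $q_0$.

### B.2 The lower bound

Subtracting $6K\operatorname{out}(R)$ amounts to replacing each outer $w_i$ by $w_i-3K$. This preserves (18) and changes $\Sigma'$ by $o(1)$. So we may take $K=0$. By Gaussian concentration, it suffices to show that $\mathbb E\sup_{\|R\|\le2}(-q_0(R))\le C$.

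The increment variance of the process $2\|R\|\langle g,R\rangle$ exceeds that of $\langle R,\tilde E(R)\rangle$ by
$$2\big(\|R\|^2-\|R'\|^2\big)^2+4\big(\|R\|\|R'\|-\langle R,R'\rangle\big)^2\ge0.$$
By Sudakov–Fernique, it suffices to bound the expected supremum of
$$-2\operatorname{tr}(WR^2)-2t\langle g,R\rangle-t^2\Sigma',\qquad t=\|R\|\le2.\tag{21}$$

Let $S=P'-P^0$, so that $\|S\|\le3$. Let $X$ and $g_{\rm off}$ be the off-diagonal parts of $S$ and $g$ with respect to $P^0$. Put $\tilde g=Q^0gQ^0-P^0gP^0$. By (1),
$$\operatorname{tr}(WR^2)=\operatorname{tr}(WS^2),\qquad S^2\succeq X^2,\qquad\langle g,R\rangle=v^\top gv+\langle g_{\rm off},X\rangle+\operatorname{tr}(\tilde gS^2).$$

For $0<\theta\le1$, let $\zeta(\theta)$ be the positive part of the top eigenvalue of $-2\tilde g-\theta W$. Apply Sudakov–Fernique and concentration in each block. With $z$ a standard Gaussian vector, (18) gives
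$$\mathbb E\zeta(\theta)\le C+2\,\mathbb E\sup_{|x|\le1}\big(C\langle z,x\rangle-\theta x^\top Wx\big)\le C'/\theta.$$
For $t\in[0,2]$, define
$$W_t=W+t\tilde g+(\zeta(\tfrac12)+1)I\ \succeq\ \tfrac12W+I.$$
Let $\mathcal D_t$ be the operator $X\mapsto W_tX+XW_t$ on off-diagonal matrices. Completing the square in $X$ bounds (21) by
$$4|v^\top gv|+18\big(\zeta(\tfrac12)+1\big)+t^2(\Gamma_t-\Sigma'),\qquad\Gamma_t=\langle g_{\rm off},\mathcal D_t^{-1}g_{\rm off}\rangle.$$
The function $\Gamma_t$ is convex in $t$. So we only need $\mathbb E(\Gamma_t-\Sigma')_+\le C$ for $t\in\{0,2\}$.

Given $\tilde g$, the variable $\Gamma_t$ has mean $\operatorname{tr}\mathcal D_t^{-1}$ and variance $2\operatorname{tr}\mathcal D_t^{-2}=O(1)$. In each block, match the eigenvalues $w_i^t$ of $W_t$ with the $w_i$ in order. Weyl's monotonicity gives
$$w_i^t\ge w_i/2+1,\qquad w_i^t\ge(1-\theta)w_i-\zeta(\theta).$$
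Taking $\theta=(1+w_i)^{-1/2}$ yields $\mathbb E(w_i-w_i^t)_+\le C\sqrt{1+w_i}$. The eigenvalues of $\mathcal D_t$ are $w_i^t+w_j^t$ for $i\le s+1<j$. Hence
$$\mathbb E\big(\operatorname{tr}\mathcal D_t^{-1}-\Sigma'\big)_+\le\tfrac12+C\operatorname{tr}D'^{-3/2}\le C.$$
This proves (b).

### B.3 The test point

The law of $q_0$ is symmetric in $v$ and $v'$, so we treat $v$. All $O(\cdot)$ and $o(\cdot)$ terms in this subsection hold in probability.

For $x\in T$,
$$q_0(vv^\top+x)=\Sigma'+\langle vv^\top,\tilde E(vv^\top)\rangle+2\langle g_1,x\rangle+\langle x,(D'+\Sigma'I+J')x\rangle,$$
where $g_1$ is standard Gaussian in $T$ and $J'$ is an independent GOE on $T$.

Write $-D'^{-1}g_1=bu$, with $\|u\|=1$ and $b=O(\sqrt{\eta'})$. Conditionally on $g_1$,
$$J'=u\otimes g_2+g_2\otimes u+(\sqrt2-2)\langle g_2,u\rangle\,u\otimes u+J'',$$
where $g_2$ is standard Gaussian in $T$ and $J''$ is an independent GOE on $u^\perp$.

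Set $x=-D'^{-1}(g_1+bg_2)$, so that $\|x-bu\|=O(\eta')$. By (18), $\langle g_i,D'^{-1}g_i\rangle=\Sigma'+o(1)$ and $\Sigma'\eta'^{3/2}=o(1)$. Therefore
$$\begin{aligned}2\langle g_1,x\rangle+\langle x,D'x\rangle&=(b^2-1)\Sigma'+o(1),\\ \Sigma'\|x\|^2&=b^2\Sigma'+o(1),\\ \langle x,J'x\rangle&=2\langle u,x\rangle\langle g_2,x\rangle+o(1)=-2b^2\Sigma'+o(1).\end{aligned}$$
All multiples of $\Sigma'$ cancel, and $q_0(vv^\top+x)=O(1)$.

It remains to move this point onto the Grassmannian. For $a\in[0,1]$, put
$$Y_a=\tfrac12(I-2P^0)\big(I-\sqrt{I-4a^2x^2}\big).$$
Then $P^0+ax+Y_a\in\mathrm{Gr}_{s+1}$ and $Y_a^2\preceq4x^4$. By continuity, we can choose $a$ with $a=1+v^\top Y_av$. The corresponding $R$ equals $a(vv^\top+x)+Y$, where $Y$ is $Y_a$ with its $(s+1,s+1)$ entry set to zero. We have $\|R-vv^\top\|=O(\sqrt{\eta'})\le\delta_0$.

The matrix $Y$ is orthogonal to $\mathbb Rvv^\top\oplus T$. Both $x$ and $Y$ depend only on the compression of $\tilde E$ to that space. So the terms involving both $\tilde E$ and $Y$ are conditionally Gaussian, of size $O(\|Y\|)=o(1)$. Also $\Sigma'\|Y\|^2=O(\Sigma'\eta'^2)=o(1)$. Hence
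$$q_0(R)\le a^2q_0(vv^\top+x)+8\|W^{1/2}x^2\|^2+o(1).$$

Finally, let $X_1=D'^{-1}g_1$ and $X_2=D'^{-1}g_2$. Let $c_{ij}$ be the variance of their $(i,j)$ entries, and put $c_i=\sum_jc_{ij}$. By Wick's formula, for $l,l'\in\{1,2\}$,
$$\mathbb E\|W^{1/2}X_lX_{l'}\|^2\le\sum_{i,j}w_ic_{ij}(3c_i+c_j)\le C\eta'.$$
The last step uses $w_ic_{ij}\le(w_i+w_j)^{-1}$ on the support of $c_{ij}$, and these bounds have bounded row sums by (18). Thus $\|W^{1/2}x^2\|=o(1)$ and $q_0(R)\le C$. This proves (c). $\square$
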